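# A Short Proof of the Characterisation of Permutation Equivariant Layers for Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearce-Crump (2025) characterised the linear permutation equivariant functions between any two symmetric powers of $\mathbb{R}^n$ by giving two bases for them, the orbit basis and the diagram basis. Existing arguments for results of this kind have three stages: classify the orbits of the symmetric group, form the basis of orbit sums, and change basis. In this paper, we obtain both bases at once, for all orders and dimensions, from a single recursion for the weights of a layer. The proof is self-contained, and neither basis is derived from the other. It also applies to a third basis, in which every element is one sum over indices followed by a symmetrisation.

## 1. Introduction

To build an equivariant neural network, one needs to know which linear layers respect the symmetry of the data. For permutations, this question has been answered for sets (Zaheer et al., 2017) and for graphs and high-order tensors (Maron et al., 2019; Pan & Kondor, 2022; Godfrey et al., 2023). The answer is a basis of matrices, whose coefficients are the weights that the network learns.

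In this paper, we study the permutation ($S_n$) equivariant linear maps

$$W : S^k(\mathbb{R}^n) \to S^l(\mathbb{R}^n)$$

between symmetric powers, which are the layers that act on symmetric tensors. The main result of Pearce-Crump (2025, Theorems 4.8 and 5.7) is that these maps have an orbit basis and a diagram basis, each indexed by the $(k,l)$–bipartitions with at most $n$ blocks. The original proof uses spider diagrams to match orbits with bipartitions. It then reaches the diagram basis through a formal vector space of diagrams, a partial order and two linear maps. Earlier work in algebraic combinatorics can be used to shorten this route, but it still passes through the orbit basis.

Our contribution is a direct proof of the whole characterisation (Theorem 4.4). We attach one matrix entry to each bipartition, and read the equation $W=\sum_\pi \lambda_\pi F_\pi$ at these entries, where $\{F_\pi\}$ is either family. The result is a recursive definition of the weights $\lambda_\pi$. Spanning, linear independence and the dimension formula all follow together, for both families. The tools are standard, and we credit them below. The simplification lies in the stages that are no longer needed, which we list in Remark 4.8.

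## 2. Related Work

Our proof draws on two lines of work.

**Permutation Equivariant Layers.** Maron et al. (2019) gave an orbit basis for the layers between tensor powers of $\mathbb{R}^n$, and Kim et al. (2022, Lemma 1) described the coarser weight sharing that appears when the input and output are symmetric. Godfrey et al. (2023) established a diagram basis for tensor powers that recovers the operations of Pan & Kondor (2022). Their appendix tests linear independence against a triangular family of linear functionals, and our chosen entries play the same role. The statement of the theorem, and the idea of computing the diagram basis by labelling blocks with repetitions allowed, are from Pearce-Crump (2025).

**Multiset Partitions and Multisymmetric Polynomials.** The two closest earlier arguments belong to this area. Narayanan et al. (2023, Theorem 3.8) obtained the orbit basis for $k=l$ by writing a matrix position as a two-row array whose columns are permuted by $S_n$. Their proof works unchanged for $k\neq l$, and our words are their arrays. Domokos (2009, Proposition 2.1) showed that products of at most $n$ power sums form a basis of the multisymmetric polynomials, a result that he notes had been found by Berele. He starts from the basis of orbit sums and uses the fact that merging parts lowers their number. We use this fact too, as does Pearce-Crump (2025). Orellana & Zabrocki (2023) labelled blocks with distinct colours, and we borrow their notation $\pi^c$. Wilson (2024) and Ormeño Bastías et al. (2024) studied bases of symmetrised partition diagrams, which are close to the basis in Section 5.

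## 3. Symmetric Powers of $\mathbb{R}^n$

We fix integers $n\ge 1$ and $k,l\ge 0$, and write $[n]=\{1,\dots,n\}$ and $\mathbb{N}=\{0,1,2,\dots\}$.

The **$k$th symmetric power** $S^k(\mathbb{R}^n)$ has a basis $\{e_J\}$ indexed by the multisets $J$ of $k$ elements of $[n]$. A permutation $\sigma\in S_n$ acts by $\sigma e_J=e_{\sigma J}$.

**Definition 3.1.** A linear map $W:S^k(\mathbb{R}^n)\to S^l(\mathbb{R}^n)$ is **permutation equivariant** if $W\sigma=\sigma W$ for all $\sigma\in S_n$. These maps form the vector space $\operatorname{Hom}_{S_n}(S^k(\mathbb{R}^n),S^l(\mathbb{R}^n))$.

Write $We_J=\sum_I W_{I,J}e_I$. The coefficients of $e_{\sigma I}$ in $W\sigma e_J$ and in $\sigma We_J$ are $W_{\sigma I,\sigma J}$ and $W_{I,J}$, so $W$ is equivariant exactly when these always agree.

A **word** is a list $a=(a_1,\dots,a_n)$ of **letters** $a_i\in\mathbb{N}^2$ whose sum is $[k,l]$. A multiset is given by its multiplicities, so a matrix position $(I,J)$ is the same thing as the word with letters

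$$a_i=[\text{multiplicity of } i \text{ in } J,\ \text{multiplicity of } i \text{ in } I].$$

We write $W(a)$ for $W_{I,J}$. Applying $\sigma$ to $(I,J)$ moves the letter in place $i$ to place $\sigma(i)$. Hence

$$W \text{ is equivariant} \iff W(a) \text{ does not depend on the order of the letters of } a. \tag{1}$$

**Example 3.2.** If $n=4$, $I=\{1,1,3\}$ and $J=\{1,2,2,2\}$, then the word of $(I,J)$ is $([1,2],[3,0],[0,1],[0,0])$.

## 4. Orbit and Diagram Bases of $\operatorname{Hom}_{S_n}(S^k(\mathbb{R}^n),S^l(\mathbb{R}^n))$

We define the two families of matrices together, and then prove that both are bases.

**Definition 4.1.** A **$(k,l)$–bipartition** is a multiset $\pi=\{v_1,\dots,v_t\}$ of non-zero elements of $\mathbb{N}^2$, called **blocks**, whose sum is $[k,l]$. We list the blocks in any fixed order and set $b(\pi)=t$. Let $\mathcal{B}$ be the finite set of $(k,l)$–bipartitions with at most $n$ blocks, and let $p_n(k,l)=|\mathcal{B}|$. If $k=l=0$, then $\mathcal{B}$ consists of the empty bipartition.

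**Definition 4.2.** A **labelling** of $\pi=\{v_1,\dots,v_t\}$ is a function $c:[t]\to[n]$. It produces the word $\pi^c$ whose $i$th letter is the sum of the blocks labelled $i$:

$$(\pi^c)_i=\sum_{j\,:\,c(j)=i}v_j .$$

The **orbit matrix** $X_\pi$ has entry $1$ at each word produced by an injective labelling of $\pi$, and $0$ elsewhere. The **diagram matrix** $D_\pi$ has entry $1$ at each word produced by any labelling of $\pi$, and $0$ elsewhere.

**Example 4.3.** Giving the blocks $[1,1],[3,0],[0,1],[0,1]$ the labels $1,2,1,3$ produces the word in Example 3.2.

**Theorem 4.4.** *For all $n\ge1$ and $k,l\ge0$, each of the families $\{X_\pi\}_{\pi\in\mathcal{B}}$ and $\{D_\pi\}_{\pi\in\mathcal{B}}$ is a basis of $\operatorname{Hom}_{S_n}(S^k(\mathbb{R}^n),S^l(\mathbb{R}^n))$. In particular, this space has dimension $p_n(k,l)$.*

*Proof.* Let $F$ stand for either $X$ or $D$. Rearranging $\pi^c$ by $\sigma$ gives $\pi^{\sigma\circ c}$, and $\sigma\circ c$ is injective whenever $c$ is. So each $F_\pi$ is equivariant, by (1).

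For $\theta\in\mathcal{B}$, let $w_\theta$ be the word consisting of the blocks of $\theta$ followed by zeros. The labelling $c(j)=j$ shows that $F_\theta(w_\theta)=1$. Every word is a rearrangement of some $w_\theta$, since we can take $\theta$ to be its multiset of non-zero letters. So, by (1), an equivariant $W$ equals $\sum_{\pi\in\mathcal{B}}\lambda_\pi F_\pi$ if and only if the two agree at every $w_\theta$.

Suppose that $F_\pi(w_\theta)\ne0$, so that $w_\theta=\pi^c$ for some $c$. A non-empty sum of blocks is non-zero, so $c$ uses exactly $b(\theta)$ labels. If $c$ repeats a label, then $b(\pi)>b(\theta)$. If it does not, then the non-zero letters of $w_\theta$ are the blocks of $\pi$, and so $\pi=\theta$. Agreement at $w_\theta$ therefore says that

$$\lambda_\theta=W(w_\theta)-\sum_{\pi\in\mathcal{B}\,:\,b(\pi)>b(\theta)}\lambda_\pi F_\pi(w_\theta). \tag{2}$$

Taken in the order $b(\theta)=n,n-1,\dots,0$, these equations define each weight in terms of earlier ones. Hence they have exactly one solution, and every equivariant $W$ is a linear combination of the $F_\pi$ in exactly one way. ∎

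**Example 4.5.** Let $(k,l,n)=(2,1,3)$. The four bipartitions, their chosen entries, and equation (2) for the diagram basis are as follows.

| $\theta$ | Position $(I,J)$ of $w_\theta$ | Equation (2) |
|---|---|---|
| $\pi_4=\{[0,1],[1,0],[1,0]\}$ | $(1,23)$ | $\lambda_4=W_{1,23}$ |
| $\pi_3=\{[1,1],[1,0]\}$ | $(1,12)$ | $\lambda_3=W_{1,12}-\lambda_4$ |
| $\pi_2=\{[0,1],[2,0]\}$ | $(1,22)$ | $\lambda_2=W_{1,22}-\lambda_4$ |
| $\pi_1=\{[2,1]\}$ | $(1,11)$ | $\lambda_1=W_{1,11}-\lambda_2-\lambda_3-\lambda_4$ |

These are the weights in Pearce-Crump (2025, Example 5.10). For the orbit basis, the subtracted terms are absent.

We now check that our matrices are the original ones. In Pearce-Crump (2025), $X_\theta$ is the indicator matrix of the orbit that corresponds to $\theta$, and $D_\pi$ is defined by (3) below. Here $\pi\preceq\theta$ means that the blocks of $\pi$ can be split into groups whose sums are the blocks of $\theta$.

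**Proposition 4.6.** *For $\theta\in\mathcal{B}$, the matrix $X_\theta$ is the indicator of the $S_n$ orbit of $w_\theta$. For every $(k,l)$–bipartition $\pi$,*

$$D_\pi=\sum_{\theta\in\mathcal{B}\,:\,\pi\preceq\theta}X_\theta. \tag{3}$$

*Proof.* An injective labelling puts the blocks in distinct places. So $X_\theta(a)=1$ exactly when $\theta$ is the multiset $\theta(a)$ of non-zero letters of $a$, that is, when $a$ is a rearrangement of $w_\theta$. The right hand side of (3) at $a$ is therefore $1$ if $\pi\preceq\theta(a)$, and $0$ otherwise. A splitting that shows $\pi\preceq\theta(a)$ gives a labelling with $\pi^c=a$, by labelling each group with the place of its letter. Conversely, such a labelling gives a splitting, by grouping the blocks that share a label. ∎

**Remark 4.7.** The original statements about formal diagrams follow as well. Let $SP_k^l(n)$ be the vector space with a basis $\{x_\pi\}$ indexed by all $(k,l)$–bipartitions, and let $d_\pi=\sum_{\pi\preceq\theta}x_\theta$. Neither depends on $n$. Consider the linear map that sends $x_\pi$ to $X_\pi$ if $\pi\in\mathcal{B}$, and to $0$ otherwise. By (3), it sends $d_\pi$ to $D_\pi$, so it is both of the maps $\Gamma_{k,n}^l$ and $\Theta_{k,n}^l$ of Pearce-Crump (2025). It is surjective by Theorem 4.4. For $n\ge k+l$, every bipartition lies in $\mathcal{B}$, so the map is an isomorphism. This shows that $\{d_\pi\}$ is a basis of $SP_k^l(n)$.

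**Remark 4.8.** Theorem 4.4 and Proposition 4.6 replace the chain formed by Propositions 4.1 and 4.7, Theorem 4.8, Lemma 5.5, Theorem 5.7 and Proposition 5.9 of Pearce-Crump (2025).

The shortest proof that we can assemble from earlier work combines Narayanan et al. (2023) with a change of basis as in Domokos (2009) or Pearce-Crump (2025). After (1), it has three stages:

1. Show that orbit indicators form a basis.
2. Put the orbits in bijection with $\mathcal{B}$.
3. Show, by counting blocks, that the transition matrix in (3) is invertible.

It also needs Proposition 4.6 to find the entries of $D_\pi$. Our proof omits the first stage. From the second, it keeps only the observation that the zeros of a word can be moved to the end. The block count from the third then proves both halves of the theorem.

The saving over this assembled proof is smaller than the saving over the original, and it concerns the characterisation as a whole. For the orbit basis alone, we do not claim to improve on Narayanan et al. (2023).

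## 5. Layers on Tensor Power Space

The proof of the characterisation is now complete. In this section we record one further use of the same argument.

**Corollary 5.1.** *For each $\pi\in\mathcal{B}$, let $F_\pi$ be an equivariant matrix that is non-zero at $w_\pi$ and vanishes at every word that is not of the form $\pi^c$. Then $\{F_\pi\}_{\pi\in\mathcal{B}}$ is a basis of $\operatorname{Hom}_{S_n}(S^k(\mathbb{R}^n),S^l(\mathbb{R}^n))$.*

*Proof.* The proof of Theorem 4.4 applies, with the right hand side of (2) divided by $F_\theta(w_\theta)$. ∎

Let $E_a$ be the matrix unit at the word $a$. For $\pi\in\mathcal{B}$ with $t$ blocks, define

$$P_\pi=\sum_{c:[t]\to[n]}E_{\pi^c}.$$

This matrix is equivariant, because $c\mapsto\sigma\circ c$ permutes the labellings, and it is non-zero exactly where $D_\pi$ is. Hence $\{P_\pi\}_{\pi\in\mathcal{B}}$ is a basis. If words are read as exponents of monomials, it is the power sum basis of Domokos (2009, Proposition 2.1).

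**Remark 5.2.** Pearce-Crump (2025, Proposition 5.9) describes $D_\pi$ as the sum of the matrix units that come from all labellings. Each distinct matrix unit must be counted only once, as it is in the worked examples of that paper. Counting with multiplicity gives $P_\pi$, which need not be a multiple of $D_\pi$. In Example 4.5, every entry of $D_{\pi_4}$ is $1$, whereas $P_{\pi_4}$ has entry $1$ at $(1,11)$ and entry $2$ at $(1,12)$. By Corollary 5.1, both readings give a basis.

The basis $\{P_\pi\}$ has a closed form on tensors. Let $\operatorname{sym}$ denote the average over all permutations of the tensor factors, and let $i^x$ denote the index $i$ repeated $x$ times.

**Proposition 5.3.** *For $\pi=\{[x_1,y_1],\dots,[x_t,y_t]\}\in\mathcal{B}$ and a symmetric tensor $T\in(\mathbb{R}^n)^{\otimes k}$, let*

$$C_\pi(T)=\operatorname{sym}\sum_{i_1,\dots,i_t=1}^{n}T_{i_1^{x_1}\cdots\, i_t^{x_t}}\;e_{i_1}^{\otimes y_1}\otimes\cdots\otimes e_{i_t}^{\otimes y_t}. \tag{4}$$

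*Then $\{C_\pi\}_{\pi\in\mathcal{B}}$ is a basis of the permutation equivariant linear maps from symmetric tensors of order $k$ to symmetric tensors of order $l$.*

The proof is given in Appendix A. Like the map labels of Pearce-Crump (2025, Section 7), formula (4) needs no stored weight matrix and has the same form for every $n\ge t$. It describes the same space of layers in a different basis, and it can be written down without the five subprocedures that generate map labels.

**Example 5.4.** For the bipartitions in Example 4.5, formula (4) gives

$$C_{\pi_1}(T)_i=T_{ii},\qquad C_{\pi_2}(T)_i=\sum_jT_{jj},\qquad C_{\pi_3}(T)_i=\sum_jT_{ij},\qquad C_{\pi_4}(T)_i=\sum_{j,m}T_{jm}.$$

## 6. Conclusion

We proved that the orbit matrices and the diagram matrices are both bases of the permutation equivariant linear maps between symmetric powers of $\mathbb{R}^n$, for all $k$, $l$ and $n$. The proof is one recursion, which also computes the weights of a given layer in either basis. The same recursion gives a basis that acts on symmetric tensors by a single formula.

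## A. Supplementary Proof

*Proof of Proposition 5.3.* A symmetric tensor $T$ of order $k$ has one freely chosen entry $T_J$ for each multiset $J$ of $k$ indices. So $\alpha(T)=\sum_JT_Je_J$ is an isomorphism from these tensors onto $S^k(\mathbb{R}^n)$.

For a multiset $I=\{r_1,\dots,r_l\}$, let $\beta(e_I)=\operatorname{sym}(e_{r_1}\otimes\cdots\otimes e_{r_l})$. This is a positive multiple of the tensor that is $1$ at the orderings of $I$ and $0$ elsewhere. So $\beta$ is an isomorphism from $S^l(\mathbb{R}^n)$ onto the symmetric tensors of order $l$.

Both $\alpha$ and $\beta$ commute with $S_n$. Hence the maps $\beta P_\pi\alpha$, for $\pi\in\mathcal{B}$, form a basis of the equivariant linear maps between the two spaces of symmetric tensors.

Finally, the labelling $c(j)=i_j$ produces the position $(I,J)$ with $J=\{i_1^{x_1},\dots,i_t^{x_t}\}$ and $I=\{i_1^{y_1},\dots,i_t^{y_t}\}$. Its contribution to $\beta P_\pi\alpha(T)$ is $T_J\,\beta(e_I)$. Summing over all labellings gives (4), so $C_\pi=\beta P_\pi\alpha$. ∎
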